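# When Does Every Classifier Fail on a Homophilic Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph filter fails in node classification, it is unclear whether the filter is at fault or the labels cannot be predicted at all. We answer this question for the basic model of homophily, in which the labels follow a ferromagnetic Potts distribution. We introduce a graph indicator, the rewired homophily degree, and prove that it bounds the prediction error of *every* classifier. The constants do not depend on the graph, its size, its weights or the number of classes. Consequently, with Gaussian features, if any classifier beats random guessing by $\varepsilon$, then one linear graph convolution on a rewired graph beats it by order $\varepsilon^6$. At most temperatures, a linear filter with a constant factor more signal comes within any prescribed error of the Bayes predictor. On bounded-degree graphs, weak features can be amplified exactly when the label frequency distribution has mass at zero. We also show that the comparison fails under heterophily. The main tool is an entropy inequality for the random cluster model: for any observation, some spanning forest independent of that observation almost spans the clusters.

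## 1. Introduction

Chen, Ma and Wang (2022) asked when a spectral graph neural network (GNN) fails in node classification. They proposed to read the answer from graph indicators such as the homophily degree and the label frequency distribution. They also interpreted a filter as an adjustment of the graph, which succeeds if it makes the graph homophilic enough.

These indicators only see pairs of labels. That is enough to describe a linear filter, but a deep network could use dependencies of any order. For example, the bits of an error-correcting code can be pairwise independent and still be recoverable from extremely weak observations. This raises two questions. *Can a pairwise indicator certify that every classifier fails? If all linear filters fail, can a nonlinear model succeed?*

We answer both for homophilic labels on an arbitrary weighted graph.

1. **If no rewiring makes the graph homophilic at the scale set by the features, every classifier fails** (Theorem 5.1). Otherwise one graph convolution succeeds (Corollary 5.2). This holds at every temperature, including phase transitions, with no loss depending on the size of the graph.
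2. **At most temperatures, nonlinearity is worth only a constant factor in signal strength**, up to any fixed error (Theorem 5.3).
3. **On bounded-degree graphs, the original graph decides the weak-feature limit.** Success is equivalent to label mass at frequency zero (Theorem 5.4).
4. **Homophily is needed** (Proposition 5.5).

Section 2 reviews earlier work. Section 3 formulates the problem and Section 4 defines the indicators. Section 5 states the results. All proofs are in the appendix.

## 2. Related Work

**Linear and nonlinear GNNs.** Wu et al. (2019) and NT and Maehara (2019) found that low-pass filters often match deep networks on homophilic data. Wang and Zhang (2022) studied the expressive power of linear spectral GNNs. Statistical comparisons usually fix a random graph model; see Baranwal (2026) for the sparse contextual block model. Here the graph is arbitrary and the labels are generated on it.

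**Linear estimation in spin systems.** On trees, linear statistics determine the threshold for Ising reconstruction (Evans et al., 2000) and for robust reconstruction (Janson and Mossel, 2004). Montanari, Mossel and Sly (2012) and Basak, Dembo and Sly (2023) describe ferromagnetic measures on locally tree-like graphs. Galicza and Pete (2024) study reconstruction from a sparse set of spins.

For two classes on a general graph, the inequality of Ding, Song and Sun (2023) bounds posterior covariances by prior covariances. In the notation below it gives $R_*(s)\le s\operatorname{tr}(C^2)/n$. For fixed $s$ this is vacuous once $C$ has one eigenvalue of order $n$, however small the constant. We know of no earlier dimension-free comparison between linear and Bayes prediction on general graphs, even for two classes.

**Techniques.** Lemma A.1 is an entropy form of the four functions theorem of Ahlswede and Daykin (1978) and its extension by Rinott and Saks (1993) and Aharoni and Keich (1996). Its proof follows Gozlan et al. (2021). Ruozzi (2013) sorted random cluster configurations to compare partition functions. Depth-first orderings were used for prediction on graphs by Herbster, Lever and Pontil (2008) and Padilla et al. (2018). Lemma A.4 adapts the list decoding idea of Goldreich and Levin (1989). Lemma C.1 is the argument of Aizenman, Kesten and Newman (1987), applied conditionally on the spins as in Hutchcroft (2023). The main new step is Lemma A.2.

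## 3. Prediction Error

### 3.1 Problem Formulation

**Notations.** Let $\mathcal G=(V,E)$ be a graph with $n$ nodes and weights $J_e>0$. The labels $\sigma\in[K]^V$, $K\ge2$, follow the Potts distribution

$$
\mathbb P(\sigma)\propto\exp\Big(\sum_{uv\in E}J_{uv}\mathbf 1\{\sigma_u=\sigma_v\}\Big).
$$

Let $a_1,\dots,a_K\in\mathbb R^{K-1}$ be unit vectors forming a regular simplex centered at zero. The label matrix $Y$ has rows $y_v=a_{\sigma_v}$. Its covariance $C=\mathbb E\,YY^\top$ has unit diagonal. Matrix norms and inner products are Frobenius.

A classifier knows the model and sees an **observation** $\Theta$, which is any random variable jointly distributed with $\sigma$. Write $I=I(\Theta;\sigma)$ for the mutual information in nats, and $\iota=I/n$. Two examples are:

- Gaussian features $X=\sqrt s\,Y+\Xi$, where $\Xi$ has independent standard normal entries. Here $\iota\le s/2$.
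- The labels of $m$ nodes, possibly queried adaptively. Here $I\le m\log K$.

### 3.2 Bayes and Linear Prediction

**Definition 3.1 (Explained variance).** Let $M=\mathbb E[Y\mid\Theta]$, with rows $m_v$. The explained variance is $R(\Theta)=\mathbb E\|M\|^2/n$. For Gaussian features we write $R_*(s)$.

Chen, Ma and Wang measure prediction error by the squared distance to the one-hot labels. Its smallest expected value over all predictors is $n(1-1/K)(1-R(\Theta))$. The **advantage** of a classifier is its expected accuracy minus $1/K$. It is at most $\sqrt{R(\Theta)}$, because each posterior class probability at $v$ is at most $1/K+|m_v|$.

**Definition 3.2 (Linear filters).** Let

$$
R_{\rm lin}(s)=\max_W\Big(1-\tfrac1n\mathbb E\|WX-Y\|^2\Big),
$$

where $W$ ranges over deterministic $n\times n$ matrices.

For a given $W$, the best scalar multiple of $WX$ explains

$$
\frac{s\,(\operatorname{tr}WC)^2}{n\big(s\operatorname{tr}(WCW^\top)+(K-1)\|W\|^2\big)}. \tag{1}
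$$

## 4. Graph Indicators

### 4.1 Spatial Indicators

Let $\tilde A$ be the symmetrically normalized adjacency matrix with self-loops. The $r$-homophily degree is

$$
\mathcal H_r=\tfrac1n\operatorname{tr}(\tilde A^rC).
$$

For $K=2$ this is the expectation of the indicator of Chen, Ma and Wang.

A partition $\mathcal P$ of $V$ defines a rewired graph in which each block is a clique with self-loops. Its normalized adjacency matrix $\tilde A_{\mathcal P}$ averages over blocks.

**Definition 4.1 (Rewired homophily degree).** For an integer $1\le b\le n$,

$$
h(b)=\max_{\mathcal P}\frac1n\operatorname{tr}(\tilde A_{\mathcal P}C)
=\max_{\mathcal P}\frac1n\sum_{B\in\mathcal P}\frac1{|B|}\sum_{u,v\in B}C_{uv},
$$

where every block of $\mathcal P$ has at least $b$ nodes.

The partition may depend on the model, but not on the realized labels or features.

### 4.2 Spectral Indicators

The expected label frequency distribution is the probability measure $\mu$ on $[0,2]$ with $\int g\,d\mu=\operatorname{tr}(g(\tilde L)C)/n$, where $\tilde L=\mathrm{Id}-\tilde A$. Thus $\mathcal H_r=\int(1-\lambda)^r\,d\mu$.

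We write $\Lambda_k$ for the sum of the $k$ largest eigenvalues of $C$, divided by $n$.

## 5. Analysis of Graph Filters

### 5.1 When Every Classifier Fails

**Theorem 5.1 (Prediction error of all classifiers).** For every weighted graph, every $K\ge2$, every observation $\Theta$ and every $1\le b\le n$,

$$
R(\Theta)\le14\sqrt{h(b)}+60\sqrt{b\,\iota}.
$$

Suppose that $\iota$ nats per node are enough to predict the labels. The theorem says that there must then be fixed groups, of size of order $1/\iota$, whose labels are pairwise correlated on average. **Homophilic labels cannot hide a code.**

**Corollary 5.2 (One convolution suffices).** Let $s\ge1/n$. There is a universal $c>0$ such that

$$
\frac cK\,R_*(s)^6\le R_{\rm lin}(s)\le R_*(s).
$$

Moreover, suppose some classifier has advantage $\varepsilon>0$. Then for some partition $\mathcal P$, the rule

$$
\hat\sigma_v=\arg\max_k\,\langle(\tilde A_{\mathcal P}X)_v,a_k\rangle
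$$

has advantage at least $c_K\varepsilon^6$, where $c_K>0$ depends only on $K$.

Hence, for fixed $K$ and along any sequence of graphs, weights and signal strengths $s\ge1/n$, linear filters fail if and only if all classifiers fail.

If we allow a constant factor more signal and exclude a small set of temperatures, the polynomial loss disappears.

**Theorem 5.3 (Matching the Bayes error).** Fix a weighted graph and use the weights $\beta J_e$. For all $s,\beta_0>0$ and $L\ge1$,

$$
\int_{\beta_0}^{e\beta_0}\big(R_*(s)-R_{\rm lin}(Ls)\big)_+\frac{d\beta}{\beta}\le90\Big(\frac KL\Big)^{1/5}.
$$

The filter can be taken to be a multiple of the projection onto the leading eigenvectors of $C$.

### 5.2 Low-Pass Filters and Heterophily

We next consider filters on the original graph.

**Theorem 5.4 (Low-pass filters).** Let $\mathcal G$ be connected with maximum degree at most $\Delta$, and let $J_e=\beta>0$ on all edges. There is $A=A(\Delta,\beta,K)$ such that, for every $r\ge1$ and every $\Theta$,

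$$
R(\Theta)^2\le4(\Delta+1)\,\mathcal H_{2r}+e^{Ar}\iota^{2/5}.
$$

Conversely, a multiple of $\tilde A^{2r}X$ explains at least

$$
\frac{\mathcal H_{2r}^2}{1+A\,(r^{-1/2}+n^{-1})/s}.
$$

For a sequence of such graphs with $n\to\infty$, put $\mu_0=\lim_r\limsup_n\mathcal H_{2r}$. The self-loops keep the spectrum of $\tilde L$ away from $2$, so $\mu_0$ is the limiting mass of $\mu$ at frequency zero.

- If $\mu_0=0$, then $\lim_{s\to0}\limsup_nR_*(s)=0$.
- If $\mu_0>0$, then for every $s>0$ a low-pass filter of fixed order explains at least $\mu_0^2/2$ along a subsequence.

The sign of the weights is essential.

**Proposition 5.5 (Heterophily).** Let $K=2$. For every $\varepsilon>0$ and $L\ge1$, there are a graph with all $J_e<0$ and an $s\ge1/n$ such that $R_*(s)\ge1-\varepsilon$ and $R_{\rm lin}(Ls)\le\varepsilon$.

### 5.3 Consequences for Filter Design

Under homophily, a task that defeats every linear filter cannot be rescued by depth or nonlinearity. The decisive design choice is which nodes to average. The number of nodes to average is set by the information per node.

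These results have three limitations. We prove that a good rewiring exists, but give no efficient way to find it. We do not claim that the exponents are optimal. Theorem 5.3 is an average over temperatures, and we do not know whether its conclusion holds at each one.

## 6. Conclusion

For ferromagnetic Potts labels on any graph, one pairwise indicator determines, up to polynomial factors, whether node classification is possible. When it is possible, a linear graph convolution succeeds. This justifies the view of filtering as homophilic rewiring, and extends it from a description of filters to a limit on all classifiers.

## Appendix A. Proof of Theorem 5.1 and Corollary 5.2

For $\omega\subseteq E$, let $\kappa(\omega)$ be the number of components of $(V,\omega)$. We call these components clusters. The random cluster measure is

$$
\phi(\omega)\propto K^{\kappa(\omega)}\prod_{e\in\omega}w_e,\qquad w_e=e^{J_e}-1.
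$$

We use the coupling of Edwards and Sokal (1988):

- Given $\omega\sim\phi$, the clusters receive independent uniform labels. Hence $C_{uv}=\phi(u\leftrightarrow v)$.
- Given $\sigma$, each monochromatic edge is open independently with probability $1-e^{-J_e}$, and all other edges are closed.

We take $\Theta$ independent of $\omega$ given $\sigma$.

We also use the Donsker–Varadhan inequality. If $\xi',\zeta'$ are independent and have the marginals of $\xi,\zeta$, then

$$
\mathbb E f(\xi,\zeta)\le I(\xi;\zeta)+\log\mathbb E\,e^{f(\xi',\zeta')}. \tag{2}
$$

### A.1 A Forest Independent of the Observation

Order the edges $e_1,e_2,\dots$, and let $U=(U_1,U_2,\dots)$ be independent uniform variables on $[0,1]$. Any law $\nu$ on edge sets can be *generated from $U$*: open $e_l$ when $U_l$ is below its conditional probability under $\nu$, given the earlier edges.

**Lemma A.1 (Sorting).** Generate $\omega^1,\dots,\omega^k$ from the same $U$, with arbitrary laws. Let $\omega^{(j)}$ consist of the edges that belong to at least $j$ of them. Then their Shannon entropies satisfy

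$$
\sum_jH(\omega^{(j)})\ge\sum_iH(\omega^i).
$$

*Proof.* Let $t_{l,i}$ be the threshold used for $e_l$ in $\omega^i$, and let $h_2$ be the binary entropy function. By the chain rule, $H(\omega^i)=\sum_l\mathbb E\,h_2(t_{l,i})$.

The edge $e_l$ lies in $\omega^{(j)}$ exactly when $U_l$ is below the $j$-th largest threshold $t_{l,(j)}$. The variables $U_1,\dots,U_{l-1}$ determine these thresholds and the earlier edges of $\omega^{(j)}$. Since conditioning reduces entropy,

$$
H(\omega^{(j)})\ge\sum_l\mathbb E\,h_2(t_{l,(j)}).
$$

Summing over $j$ only rearranges the thresholds. ∎

**Lemma A.2 (Independent forest).** Let $\omega\sim\phi$ be jointly distributed with any $\Theta$. There is a coupling with a random forest $T\subseteq E$, independent of $\Theta$, such that

$$
\mathbb E\big[\kappa(\omega\cap T)-\kappa(\omega)\big]\le\frac{I(\Theta;\omega)}{\log K}.
$$

*Proof.* Take $U$ independent of $\Theta$, and generate $\omega$ from $U$ using its conditional law given $\Theta$. Put $p_e=\mathbb P(e\in\omega\mid U)$. Let $T=T(U)$ be a forest maximizing $\sum_{e\in T}p_e$. Then $T$ is independent of $\Theta$, and

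$$
\mathbb E\,\kappa(\omega\cap T)=n-\mathbb E\max_{F\text{ forest}}\sum_{e\in F}p_e. \tag{3}
$$

Take independent copies $\Theta_1,\dots,\Theta_k$ of $\Theta$, and generate the corresponding $\omega^1,\dots,\omega^k$ from the same $U$. For any random edge set $\eta$,

$$
D(\eta\,\|\,\phi)=-H(\eta)-\log K\cdot\mathbb E\kappa(\eta)-\mathbb E\sum_{e\in\eta}\log w_e+\text{const}.
$$

Sorting preserves the number of times each edge occurs. So, conditionally on $\Theta_1,\dots,\Theta_k$, Lemma A.1 gives

$$
0\le\sum_jD(\omega^{(j)}\|\phi)\le\sum_iD(\omega^i\|\phi)-\log K\cdot\mathbb E\Big[\sum_j\kappa(\omega^{(j)})-\sum_i\kappa(\omega^i)\Big].
$$

The average of $D(\omega^i\|\phi)$ over $\Theta_i$ is $I(\Theta;\omega)$. Therefore

$$
\mathbb E\,\frac1k\sum_j\kappa(\omega^{(j)})-\mathbb E\kappa(\omega)\le\frac{I(\Theta;\omega)}{\log K}.
$$

Let $\hat p_e$ be the fraction of the $\omega^i$ that contain $e$. Kruskal's greedy forest for the weights $\hat p$ has maximum weight, and it contains a spanning forest of every $\omega^{(j)}$. Hence

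$$
\frac1k\sum_j\kappa(\omega^{(j)})=n-\max_{F\text{ forest}}\sum_{e\in F}\hat p_e.
$$

Given $U$, the $\omega^i$ are independent and identically distributed, so $\hat p\to p$ almost surely as $k\to\infty$. Bounded convergence and (3) finish the proof. ∎

**Lemma A.3 (Runs).** Take $m\ge1$ vertex-disjoint subtrees of a forest. List their vertices in a depth-first preorder of the forest, and replace each vertex by the name of its subtree. The resulting sequence has at most $2m-1$ constant runs.

*Proof.* For each subtree, the descendants of its top vertex, including that vertex, form an interval in the preorder. These $m$ intervals are nested or disjoint.

The smallest interval containing a listed vertex $v$ is that of its own subtree. Otherwise the path from $v$ to the top of its subtree would pass through the top of another one. So the name can change only across an endpoint of an interval. The $2m$ endpoints bound at most $2m-1$ segments. ∎

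### A.2 From Few Classes to Many Colors

A subtree may fill only a small part of an interval in the preorder, and the remaining nodes could cancel its contribution to an average. To prevent this, we pass to a large alphabet of colors and use that probabilities are nonnegative.

**Lemma A.4.** Let $j\ge1$ and $Q=jK$. Give the clusters of $\omega$ independent uniform colors $\chi\in[Q]$. There is an observation $\Theta^*$ with $I(\Theta^*;\omega,\chi)\le jI$ whose posteriors $P_v(g)=\mathbb P(\chi_v=g\mid\Theta^*)$ satisfy

$$
\frac1n\sum_v\mathbb E\,P_v(\chi_v)\ge\frac{R(\Theta)}4.
$$

*Proof.* Let $f_1,\dots,f_j$ be independent uniformly random $j$-to-one maps $[Q]\to[K]$. Given these maps, each $\sigma^i=f_i\circ\chi$ has the Potts law. Pass each $\sigma^i$ independently through the observation channel to obtain $\Theta_i$, and put $\Theta^*=(f_i,\Theta_i)_{i\le j}$. The $\Theta_i$ are independent given $\omega$, $\chi$ and the maps. Hence $I(\Theta^*;\omega,\chi)\le jI$.

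Fix $v$ and write $R_v=\mathbb E|m_v|^2$. Define

$$
p(g)=\frac1j\sum_i\langle m_v(\Theta_i),a_{f_i(g)}\rangle .
$$

Then $\mathbb E\,p(\chi_v)=R_v$. Given $(\omega,\chi)$, the $j$ summands are independent and identically distributed. We bound their conditional means and variances separately.

*Means.* The random unit vectors $a_{f_1(g)}$, $g\in[Q]$, are exchangeable, sum to zero, and are independent of $(\omega,\chi)$. Their Gram matrix in $L^2$ therefore has operator norm $Q/(Q-1)\le2$. By Bessel's inequality,

$$
\mathbb E\sum_g\mathbb E[p(g)\mid\omega,\chi]^2\le2R_v.
$$

*Variances.* For every vector $m$,

$$
\sum_g\langle m,a_{f_1(g)}\rangle^2=\frac{jK}{K-1}|m|^2.
$$

So the conditional variances of the $p(g)$ have expected sum at most $2R_v$.

Thus $\mathbb E\|p\|^2\le4R_v$. Since $p$ is a function of $\Theta^*$,

$$
R_v=\mathbb E\langle p,P_v\rangle\le2\sqrt{R_v}\,\big(\mathbb E\|P_v\|^2\big)^{1/2}.
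$$

Finally, $\mathbb E\|P_v\|^2=\mathbb E\,P_v(\chi_v)$. ∎

### A.3 Proof of Theorem 5.1

We may assume $0<b\iota\le1$. Apply Lemma A.4 with $j=\lfloor(b\iota)^{-1/2}\rfloor$, so that $jb\iota\le1$. Call a cluster *large* if it has at least $b$ nodes, and let $\mathcal L$ be the union of the large clusters.

**Small clusters.** Condition on $\omega$. For a cluster $S$, put

$$
F_S=|S|^{-1}\sum_{v\in S}P_v(\chi_S)\in[0,1].
$$

If $\chi_S$ were independent of $\Theta^*$, its mean would be $1/Q$. Using (2) and $e^x\le1+2x$ on $[0,1]$, the conditional mean of $F_S$ is at most $I_S+2/Q$. Here $I_S$ is the mutual information between $\chi_S$ and $\Theta^*$ for the given $\omega$.

The colors of different clusters are independent, so $\mathbb E\sum_SI_S\le I(\chi;\Theta^*\mid\omega)\le jI$. Hence

$$
\mathbb E\sum_{v\notin\mathcal L}P_v(\chi_v)\le bjI+\frac{2n}Q. \tag{4}
$$

**A partition independent of $\Theta^*$.** Apply Lemma A.2 to $(\Theta^*,\omega)$, and then draw $\chi$ from its conditional law given $(\Theta^*,\omega)$. List $V$ in depth-first preorder of $T$. Cut the list into $\lfloor n/b\rfloor$ intervals with sizes in $[b,2b)$. This partition $\mathcal P$ is independent of $\Theta^*$.

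There are at most $n/b$ large clusters. In $\omega\cap T$ they split into $m$ subtrees of $T$, where

$$
\mathbb E\,m\le n/b+jI/\log2.
$$

For a block $B$, let $\Gamma_B$ be the set of colors occurring on $B\cap\mathcal L$. Put $N=\sum_B|\Gamma_B|$. Lemma A.3 gives $N\le2m+n/b$, and so

$$
\mathbb E[2bN]\le6n+6bjI\le12n. \tag{5}
$$

**Large clusters.** Let $\bar P_B=|B|^{-1}\sum_{v\in B}P_v$, and define

$$
Z=\sum_B|B|\sum_g\big(\bar P_B(g)-1/Q\big)^2.
$$

Since the $P_v$ are nonnegative, the Cauchy–Schwarz inequality gives

$$
\sum_{v\in\mathcal L}P_v(\chi_v)\le\sum_B|B|\sum_{g\in\Gamma_B}\bar P_B(g)\le\frac{2bN}Q+\sqrt{2bN\,Z}. \tag{6}
$$

For a *fixed* partition, $\bar P_B$ is the conditional expectation, given $\Theta^*$, of the empirical color distribution on $B$. Jensen's inequality then gives

$$
\mathbb E Z\le\sum_B\frac1{|B|}\sum_{u,v\in B}\Big(\mathbb P(\chi_u=\chi_v)-\frac1Q\Big)\le n\,h(b),
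$$

because $\mathbb P(\chi_u=\chi_v)-1/Q=(1-1/Q)C_{uv}$. Now $Z$ is a function of $\mathcal P$ and $\Theta^*$ alone, and these are independent. So the same bound holds for our random partition.

Combining Lemma A.4 with (4)–(6),

$$
\frac{R(\Theta)}4\le jb\iota+\frac{14}Q+\sqrt{12\,h(b)}\le15\sqrt{b\iota}+\sqrt{12\,h(b)},
$$

since $Q\ge2j\ge(b\iota)^{-1/2}$. ∎

### A.4 Proof of Corollary 5.2

The upper bound holds because the posterior mean minimizes squared error.

For the lower bound, write $R=R_*(s)$ and take

$$
b=\max\{1,\lfloor R^2/(7200s)\rfloor\}\le n.
$$

Then $sb\ge R^2/14400$. Also $h(b)\ge R^2/784$: this is trivial if $b=1$, and otherwise follows from Theorem 5.1 with $\iota\le s/2$.

Let $\mathcal P$ attain $h=h(b)$. The matrix $\tilde A_{\mathcal P}$ is an orthogonal projection of rank at most $n/b$. By (1),

$$
R_{\rm lin}(s)\ge\frac{sbh^2}{sbh+K-1}\ge\frac cKR^6.
$$

For the accuracy statement, let $\xi$ be standard normal in $\mathbb R^{K-1}$, and put $F(z)=\mathbb E\max_k\langle z+\xi,a_k\rangle$. This is the Gaussian smoothing of a coercive convex function, so its Hessian is positive definite. By symmetry $\nabla F(0)=0$. Hence

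$$
\langle z,\nabla F(z)\rangle\ge F(z)-F(0)\ge c_K\min\{|z|,|z|^2\}.
$$

Let $\bar y$ be the mean label vector of a block $B$, and set $t=\sqrt{s|B|}$. Given the labels, the expected advantage on $B$ is

$$
(1-1/K)\langle\bar y,\nabla F(t\bar y)\rangle\ge c_K'\min\{1,t\}\,|\bar y|^2.
$$

Averaging over nodes gives an advantage of at least $c_K'\min\{1,\sqrt{sb}\}\,h\ge c_K''R^3$. Finally $R\ge\varepsilon^2$. ∎

## Appendix B. Proof of Theorem 5.3

**Lemma B.1 (Small clusters).** Let $\mathcal S$ be the union of the clusters with fewer than $b$ nodes. Let $Y_{\mathcal S}$ be $Y$ with all other rows set to zero. For every square-integrable matrix $Z$ that is a function of $\Theta$,

$$
\mathbb E\langle Z,Y_{\mathcal S}\rangle\le2bI+\tfrac14\mathbb E\|Z\|^2.
$$

*Proof.* For fixed $\omega$ and $Z$, Hoeffding's lemma over the independent cluster labels gives

$$
\mathbb E\exp\Big(\frac{\langle Z,Y_{\mathcal S}\rangle}{2b}-\frac{\|Z\|^2}{8b}\Big)\le1.
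$$

Apply (2) conditionally on $\omega$, and use $I(\sigma;\Theta\mid\omega)\le I$. ∎

**Lemma B.2 (Sandwich).** Generate $\omega$ from $U$ given $\Theta$, as in Lemma A.2. From the same $U$, generate $\omega^\pm$ with the random cluster laws $\phi^\pm$ at $\beta e^{\pm\delta}$. Then $\omega^\pm$ are independent of $\Theta$, almost surely $\omega^-\subseteq\omega^+$, and

$$
\mathbb E|\omega\setminus\omega^+|\le I/\delta,\qquad\mathbb E|\omega^-\setminus\omega|\le I/\delta.
$$

*Proof.* The function $\kappa$ is supermodular. Multiplying $\beta$ by $e^\delta$ multiplies each $w_e$ by at least $e^\delta$. Therefore

$$
\phi^+(\omega\cup\omega^+)\,\phi(\omega\cap\omega^+)\ge\phi^+(\omega^+)\,\phi(\omega)\,e^{\delta|\omega\setminus\omega^+|}.
$$

Conditionally on $\Theta$, Lemma A.1 with $k=2$ now gives

$$
0\le D(\omega\cup\omega^+\|\phi^+)+D(\omega\cap\omega^+\|\phi)\le D(\omega\|\phi)-\delta\,\mathbb E|\omega\setminus\omega^+|.
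$$

Averaging over $\Theta$ proves the first bound. The second follows in the same way, comparing $\omega\cup\omega^-$ with $\phi$ and $\omega\cap\omega^-$ with $\phi^-$. The inclusion is the first bound applied to $\phi^-$ and $\phi^+$ with a trivial observation. ∎

**Proof of Theorem 5.3.** Put $\rho=(K/L)^{1/5}$. We may assume $\rho<1$. If $s\ge\rho^4$, the rescaled identity filter gives $R_{\rm lin}(Ls)\ge1-\rho$. So assume $s<\rho^4$, and set

$$
k=\lfloor sn\rho^{-4}\rfloor,\qquad b=\lceil\rho^2/s\rceil,\qquad\delta=\rho .
$$

For Gaussian features of strength $s$ we then have $b\iota\le\rho^2$.

Let $\Pi$ project onto the top $k$ eigenvectors of $C$. At strength $Ls$, the filter $\Pi/\sqrt{Ls}$ explains at least

$$
\Lambda_k-\frac{kK}{Lsn}\ge\Lambda_k-\rho.
$$

At strength $s$, put $Z=(\mathrm{Id}-\Pi)M$ and $z=\mathbb E\|Z\|^2/n$. Since $\mathbb E\,MM^\top\preceq C$ and $\operatorname{tr}C=n$,

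$$
R_*(s)\le\Lambda_k+z,\qquad\mathbb E\,ZZ^\top\preceq\frac n{k+1}\mathrm{Id}. \tag{7}
$$

It remains to bound $nz=\mathbb E\langle Z,Y\rangle$.

Use the coupling of Lemma B.2, and draw $\sigma$ from its conditional law given $(\Theta,\omega)$. Let $\mathcal O$ be the union of the $\omega^-$-clusters with at least $b$ nodes. Cut a depth-first preorder of a spanning tree of each such cluster into intervals with sizes in $[b,2b)$. Let $W$ average over these intervals and vanish outside $\mathcal O$.

The matrix $W$ is an orthogonal projection of rank at most $n/b$, and it is independent of $Z$. By (7),

$$
\mathbb E\langle Z,WY\rangle\le\sqrt n\,\big(\mathbb E\|WZ\|^2\big)^{1/2}\le n\sqrt{\frac n{(k+1)b}}\le n\rho .
$$

Write $Y=WY+Y_{\mathcal S}+D$. Every row of $D$ has norm at most $2$. A row can be nonzero only in the following cases.

1. The node lies in an interval that is not monochromatic. By Lemma A.3 there are at most $4b|\omega^-\setminus\omega|$ such nodes.
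2. The node lies in $\mathcal O\cap\mathcal S$. Then its $\omega$-cluster is small and touches an edge of $\omega^-\setminus\omega$. There are at most $2b|\omega^-\setminus\omega|$ such nodes.
3. The node lies outside $\mathcal O\cup\mathcal S$ and its $\omega^+$-cluster is small. That cluster touches an edge of $\omega\setminus\omega^+$. There are at most $2b|\omega\setminus\omega^+|$ such nodes.
4. The node's cluster is large in $\omega^+$ and small in $\omega^-$.

Let $\theta(\beta)$ be the expected fraction of nodes in large clusters, and put $\gamma(\beta)=\theta(\beta e^\delta)-\theta(\beta e^{-\delta})$. Lemma B.2 gives

$$
\mathbb E\|D\|^2\le4n\,(8b\iota/\delta+\gamma)\le n(32\rho+4\gamma).
$$

Now use Lemma B.1 and $\langle Z,D\rangle\le\|Z\|^2/4+\|D\|^2$. This yields

$$
z\le\rho+2\rho^2+z/2+32\rho+4\gamma.
$$

Hence $R_*(s)-R_{\rm lin}(Ls)\le71\rho+8\gamma(\beta)$. Since $\theta$ is nondecreasing with values in $[0,1]$, we have $\int_0^\infty\gamma\,d\beta/\beta\le2\rho$. ∎

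## Appendix C. Proof of Theorem 5.4 and Proposition 5.5

In the next two proofs, a cluster is large if it has at least $N\ge2$ nodes. The constant $A=A(\Delta,\beta,K)$ may change from line to line.

**Lemma C.1.** The expected number of pairs of nodes at distance at most $2r$ that lie in different large clusters is at most $e^{Ar}n/\sqrt N$.

*Proof.* Condition on $\sigma$. Then $\omega$ is independent percolation on the monochromatic edges, with parameter $p=1-e^{-\beta}$. Let $B$ count the monochromatic edges that join two different large clusters.

For a cluster $S$, let $g(S)$ be the sum of $p-\mathbf 1\{e\in\omega\}$ over the monochromatic edges touching $S$. Summing over monochromatic edges $e$,

$$
\sum_{S\text{ large}}g(S)=pB+\sum_e\big(p-\mathbf 1\{e\in\omega\}\big)\mathbf 1\{e\text{ touches a large cluster}\}.
$$

The last indicator is increasing in $\omega$, so the last sum has nonpositive mean.

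Explore the cluster $S_v$ of a node $v$ edge by edge. This writes $g(S_v)$ as the value, at a time $\tau$, of a centered random walk $(G_t)$. If $S_v$ is large, then $N-1\le\tau\le\Delta|S_v|$. Doob's inequality for the reverse martingale $G_t/t$ gives

$$
p\,\mathbb EB\le\sum_v\mathbb E\Big[\frac{|g(S_v)|}{|S_v|};\,|S_v|\ge N\Big]\le\Delta n\,\mathbb E\sup_{t\ge N-1}\frac{|G_t|}t\le\frac{\Delta n}{\sqrt{N-1}}.
$$

Given $\omega$, two different clusters share a label with probability $1/K$. So the expected number of all edges joining different large clusters is at most $An/\sqrt N$.

Now let $u,v$ lie in different large clusters at distance at most $2r$. On a fixed shortest path from $u$ to $v$, let $e$ be the first edge entering a large cluster other than that of $u$. Open all earlier edges of the path. Then $e$ joins two different large clusters.

This modification multiplies $\phi$ by at least $e^{-Ar}$ and is at most $2^{2r}$-to-one. Each edge lies on the chosen paths of at most $e^{Ar}$ pairs. The lemma follows. ∎

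**Proof of Theorem 5.4.** We may assume $0<\iota\le1$. Let $\mathcal L$ be the union of the large clusters, and $\theta=\mathbb E|\mathcal L|/n$. Lemma B.1 with $Z=M$ gives $R\le\theta+2N\iota+R/4$. Thus

$$
R^2\le4\theta^2+15(N\iota)^2.
$$

The matrix $\tilde A^{2r}$ is positive semidefinite. Its entries lie in $[0,1]$ and vanish beyond distance $2r$. It fixes the vector $(\sqrt{1+\deg v})_v$. Since $C_{uv}=\phi(u\leftrightarrow v)$, Lemma C.1 gives

$$
\mathcal H_{2r}\ge\frac1n\mathbb E\,\mathbf 1_{\mathcal L}^\top\tilde A^{2r}\mathbf 1_{\mathcal L}-\frac{e^{Ar}}{\sqrt N}\ge\frac{\theta^2}{\Delta+1}-\frac{e^{Ar}}{\sqrt N}.
$$

Taking $N=\lceil2\iota^{-4/5}\rceil$ proves the first claim.

For the converse we use the standard return bound (see Lyons, 2005). On a connected graph of bounded degree with self-loops, the $t$-step return probability of the random walk is at most $A(t^{-1/2}+n^{-1})$. Hence $\|\tilde A^{2r}\|^2\le An(r^{-1/2}+n^{-1})$. Apply (1) with $W=\tilde A^{2r}$, noting that $\operatorname{tr}(WCW)\le n$. ∎

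**Proof of Proposition 5.5.** Write the labels as $y_v=\pm1$, and measure weights as coefficients of $y_uy_v$ in the exponent.

Join an auxiliary node to four nodes with weight $-J$. Summing it out contributes

$$
\log\cosh\Big(J\sum_iy_i\Big)=\text{const}+\alpha\sum_{i<j}y_iy_j-\gamma\,y_1y_2y_3y_4,
$$

where $\alpha=\frac18\log\cosh4J$ and $\gamma=\frac12\log\cosh2J-\alpha$. Edges of weight $-\alpha$ among the four nodes cancel the pair terms. Since $\gamma\to\infty$ as $J\to\infty$, this gadget enforces $y_1y_2y_3y_4=-1$ in the limit. A strongly negative edge produces a negated copy of a node, so we can also enforce product $+1$.

Take $N=2^\ell$ code nodes indexed by $\mathbb F_2^\ell$. Enforce product $+1$ on every four of them whose indices sum to zero, adding the weights of any parallel edges. In the limit of strong weights, their labels are uniform over the $2N$ affine functions. These labels are pairwise independent, and distinct codewords differ in at least $N/2$ places.

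Attach $m$ leaves to each code node by strongly negative edges. Choose $m$ much larger than the number of non-leaf nodes, and let $s=1/(m\sqrt N)\ge1/n$.

Averaging over leaves gives an observation of each code label with strength $N^{-1/2}$. By a union bound, the codeword is recovered except with probability $2Ne^{-c\sqrt N}$. So $R_*(s)$ is arbitrarily close to $1$ for large $N$.

On the other hand, $\operatorname{tr}C^2\le2mn$. By (1) and the Cauchy–Schwarz inequality,

$$
R_{\rm lin}(Ls)\le\frac{Ls\operatorname{tr}(C^2)}n\le\frac{2L}{\sqrt N}.
$$

Choose $N$ large, then $m$. By continuity, sufficiently strong finite weights give the claim. ∎
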